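# The Likelihood Landscape of Linear Covariance Models: Sharp Sample Thresholds in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum likelihood estimation of a $p\times p$ Gaussian covariance matrix from $n$ samples, when the matrix lies in a known linear or convex family of dimension $D$. Examples are kernel mixtures for Gaussian processes, sparse Bayesian learning, and variance components. The likelihood is not concave, and the existing analysis of its landscape needs more samples than variables. We prove that $n\gtrsim D$ samples make it unimodal on the entire model, regardless of $p$ and of the conditioning. Already for $n\gtrsim\min\{D,p\}$, every stationary point has relative Frobenius error $O(\sqrt{D/n})$, which is the minimax rate of every linear model. Both thresholds are optimal up to constants among convex models. As a consequence, a damped form of Anderson's iteration reaches this rate from every starting point. The main tool is a dimension-free entropy bound for the Cayley transform of a spectrahedron.

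**Key words.** Gaussian processes, linear covariance models, marginal likelihood, metric entropy, non-convex optimization, variance components.

## 1 Introduction

### 1.1 Motivation: Learning the Weights of Hidden Sources

Suppose that each of the independent samples $x_1,\dots,x_n\in\mathbb R^p$ is a sum of $D$ independent hidden Gaussian sources. The covariance patterns $A_1,\dots,A_D\succeq0$ of the sources are known, but their strengths are not:
$$x_i\sim\mathcal N(0,\Sigma_0),\qquad \Sigma_0=\sum_{k=1}^D\theta_kA_k\succ0,\qquad\theta_k\ge0.\tag{1.1}$$
For instance, the $x_i$ may be earlier tasks evaluated at $p$ common inputs, and the $A_k$ kernels from which a Gaussian process prior is to be built [13].

The standard method maximizes the marginal likelihood. With $S:=\frac1n\sum_ix_ix_i^\top$, this means minimizing
$$\ell(\Sigma):=\log\det\Sigma+\operatorname{tr}(\Sigma^{-1}S).$$
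The problem goes back to Anderson [1]. It is non-convex and can have several local optima [14, 19], yet it is routinely solved by local search. This raises three questions.

- **(Q1)** How many samples rule out spurious stationary points? Is this possible when $n\ll p$?
- **(Q2)** How many samples guarantee that all stationary points are statistically accurate?
- **(Q3)** Does local search reach the optimal rate without a good initial guess?

### 1.2 Key Concepts: Radial Derivatives and the Cayley Transform

The likelihood is equivariant under changes of basis, so we may analyze it in coordinates where $\Sigma_0=I$. The estimator need not know these coordinates. If $S$ were equal to $I$, the derivative of $\ell$ at $M$ in the direction $M-I$ would be $\|M^{-1}-I\|_F^2$. The population objective therefore increases along every ray leaving the truth.

We must preserve this sign for a finite sample and for all $M$ at once. There are two obstacles.

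First, eigenvalues of $M$ can be arbitrarily large, while each of them adds at most one to the radial derivative. Covering the model itself is therefore too expensive. We cover its *Cayley transform* $(I-M)(I+M)^{-1}$ instead. A conjugate gradient argument approximates this transform by a rational map whose degree depends on the *number* of large eigenvalues, but not on their size or on $p$.

Second, eigenvalues close to zero can trap the likelihood in directions where the sample variance happens to be small. We show that the probability of such a trap decays faster than the number of possible locations grows.

### 1.3 A First Look at the Main Result

**Theorem 1.1.** *Assume (1.1) and let $t\ge1$. If $n\ge C(D+t)$, the following holds with probability at least $1-e^{-t}$. Among the positive definite matrices of the form (1.1), $\ell$ has exactly one stationary point $\hat\Sigma$. It is the global minimizer, and*
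$$\mathrm{KL}\big(\mathcal N(0,\Sigma_0)\,\|\,\mathcal N(0,\hat\Sigma)\big)\le C\,\frac{D+t}{n}.$$

Here $C$ is a numerical constant. Nothing is assumed about $p$, the spectra of the $A_k$, or the sizes of the weights.

### 1.4 Contributions and Related Work

The closest result is due to Zwiernik, Uhler and Richards [19]. They use the convexity of $\ell$ on the random region $\{0\prec\Sigma\prec2S\}$, together with Wishart eigenvalue asymptotics, to conclude that the problem behaves like a convex one when $n\approx14p$. This region is empty for $n<p$, and its convexity does not exclude stationary points outside it. Sturmfels, Timme and Zwiernik [14] compute all critical points by numerical algebraic geometry. The population observation of Subsection 1.2 is not new; see [3] for Toeplitz models.

General landscape theorems [11] require bounded parameter sets and uniform smoothness, which fail here. Guarantees free of the condition number are known for Kronecker models [7]. They rest on geodesic convexity, which linear models lack in general.

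To our knowledge, Theorem 2.1 is the first global finite-sample landscape theorem for arbitrary linear covariance models. Together with Proposition 2.2 and Theorem 3.1, it answers (Q1)–(Q3) for the class of convex models, up to numerical constants.

Several ingredients are borrowed. We use Warren's bound [16] as in learning theory [8], Dudley's random sampling argument for packing numbers [6], and the treatment of outlying eigenvalues in the conjugate gradient method [2]. The argument near the boundary follows the small-ball philosophy [12]. Related covering bounds for algebraic sets appear in [18].

### 1.5 Outline and Notation

Section 2 states the main theorem and its sharpness. Section 3 gives consequences, Section 4 discusses open questions, and Section 5 contains the proofs.

Symmetric matrices carry the inner product $\langle A,B\rangle=\operatorname{tr}(AB)$, and scalar functions act on their eigenvalues. We write $N(\mathcal A,\eta)$ for the largest size of an $\eta$-separated subset of $\mathcal A$ in the Frobenius or Euclidean norm. A maximal such subset is an $\eta$-net. The symbols $C$, $c$ and $\lesssim$ refer to positive numerical constants.

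## 2 General Framework and Theoretical Guarantees

### 2.1 Model Assumptions

We allow arbitrary convex constraints and a small model mismatch.

- **(M1)** $\mathcal K$ is a closed convex set of symmetric $p\times p$ matrices. Its affine hull has dimension at most $D$, where $1\le D\le p(p+1)/2$. The model $\mathcal K_+$ consists of its positive definite elements.
- **(M2)** The samples are i.i.d. $\mathcal N(0,\Sigma_*)$, and some $\Sigma_0\in\mathcal K_+$ satisfies $\|\Sigma_0^{-1/2}\Sigma_*\Sigma_0^{-1/2}-I\|_F\le\nu$.

A point $\Sigma\in\mathcal K_+$ is *stationary* if $\langle\nabla\ell(\Sigma),\Sigma'-\Sigma\rangle\ge0$ for all $\Sigma'\in\mathcal K$. This includes all local minima and saddle points. Accuracy is measured by
$$\operatorname{err}(\Sigma):=\|\Sigma^{-1/2}\Sigma_0\Sigma^{-1/2}-I\|_F.$$

### 2.2 Main Result

**Theorem 2.1.** *There are numerical constants $C_0,C_1$ with the following property. Assume (M1) and (M2) with $\nu\le1/C_0$. Let $t\ge1$ and*
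$$n\ge C_0\big(\min\{D,p\}+t\big),\qquad\varepsilon:=\sqrt{\frac{D+t}{n}}+\nu.$$
*Then, with probability at least $1-e^{-t}$:*

*(a) Every $\Sigma\in\mathcal K_+$ with $\operatorname{err}(\Sigma)\ge C_1\varepsilon$ satisfies*
$$\langle\nabla\ell(\Sigma),\Sigma-\Sigma_0\rangle\ge\tfrac1{32}\min\{\operatorname{err}(\Sigma)^2,\operatorname{err}(\Sigma)\}.$$

*(b) The minimum of $\ell$ on $\mathcal K_+$ is attained, and every stationary point has error at most $C_1\varepsilon$.*

*(c) If $n\ge C_0(D+t)$, there is exactly one stationary point.*

### 2.3 Sharpness

Neither threshold can be lowered, and the rate cannot be improved.

**Proposition 2.2.** *Let $\nu=0$ and $1\le D\le p(p+1)/2$.*

*(i) If $n\le c\min\{D,p\}$, then for every $L$ there is a model satisfying (M1), with $\Sigma_0=I$, in which every global minimizer has error at least $L$ with probability at least $0.9$. There is also an affine model in which $\ell$ is unbounded below with this probability.*

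*(ii) If $n\le cD$, there is a model satisfying (M1), with $\Sigma_0=I$, in which $\ell$ has two distinct local minimizers with probability at least $0.9$.*

*(iii) Let $\mathcal K$ be any $D$-dimensional linear space with $\mathcal K_+\neq\emptyset$, and let $n\ge C\min\{D,p\}$. For every estimator there is a $\Sigma_0\in\mathcal K_+$ at which its error is at least $c\sqrt{D/n}$ with probability at least $1/2$.*

In the range $p\ll n\ll D$, several local optima may therefore coexist, but all of them obey the bound $O(\sqrt{D/n})$.

## 3 Consequences and Applications

### 3.1 Global Convergence of Anderson's Iteration

Given an iterate $\Sigma\in\mathcal K_+$, solve the weighted least squares problem of [1],
$$\Sigma^+:=\operatorname*{argmin}_{\Sigma'\in\mathcal K}\|\Sigma^{-1/2}(S-\Sigma')\Sigma^{-1/2}\|_F.$$
This is a linear system for affine $\mathcal K$ and a convex quadratic program for (1.1). Put
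$$\omega:=\langle\nabla\ell(\Sigma),\Sigma-\Sigma^+\rangle,\qquad\sigma:=\operatorname{tr}(\Sigma^{-1}S),\qquad\gamma:=\frac1{4(\sigma+p)}.$$
If $\omega\le1/n$, stop and return $\Sigma$. Otherwise move to $\Sigma+\gamma(\Sigma^+-\Sigma)$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, the following holds with probability at least $1-e^{-t}$, simultaneously for all starting points $\Sigma^{(0)}\in\mathcal K_+$. Put $g_0:=\ell(\Sigma^{(0)})-\min\ell$. The iteration stops after at most*
$$C\,np\,g_0\,(g_0+\log2p)$$
*moves, and its output has error at most $C_1\varepsilon$. If $\Sigma_0\preceq\Sigma^{(0)}\preceq\kappa\Sigma_0$, then $g_0\lesssim p\log2\kappa$. If $n\ge C_0(D+t)$ and the stopping rule is omitted, the iterates converge to the maximum likelihood estimator.*

A crude upper bound on $\Sigma_0$ thus gives an iteration count polynomial in $n$, $p$ and $\log\kappa$. The sample size does not depend on $\kappa$.

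### 3.2 Gaussian Process Priors and Other Models

- *Learned priors.* In Theorem 1.1, use $\hat\Sigma$ to predict the coordinates of a new task one by one, in any adaptively chosen order. By the chain rule and data processing for KL divergence, the expected cumulative log-loss exceeds that of the true prior by at most $C(D+t)/n$.
- *Sparse Bayesian learning* [17]. With $d$ atoms and an unknown noise level, $n\gtrsim d$ snapshots give a unimodal evidence as a function of $\Sigma$. The atoms may be arbitrarily coherent.
- *Stationary time series.* Toeplitz matrices of bandwidth $q$ have $D=q+1$. Hence $n\gtrsim q+1$ trajectories of any length give unimodality, even if the spectral density has zeros.
- *Covariance graphs* [5]. For any graph with $m$ edges, $n\gtrsim p$ samples make every stationary point accurate to $O(\sqrt{(p+m)/n})$.

## 4 Conclusion and Outlook

The landscape of a convex covariance model has two worst-case thresholds: accuracy at $\min\{D,p\}$ samples and unimodality at $D$ samples. Three questions remain open.

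- *Constants.* Ours are not optimized and do not recover the numerical value $14$ of [19].
- *Linear spaces with $p\ll n\ll D$.* The example in Proposition 2.2(ii) is convex but not linear. We do not know the exact threshold for uniqueness among linear spaces in this range.
- *A single observation.* Our guarantees need replicates, and Proposition 2.2(i) shows that the likelihood needs them in the worst case. Other estimators might not.

## 5 Proofs

### 5.1 Proof of Theorem 1.1

The cone generated by the $A_k$ is closed and has dimension at most $D$. Apply Theorem 2.1 with $\nu=0$. For large $C$ we have $\operatorname{err}(\hat\Sigma)\le1/2$. If $\lambda_j$ are the eigenvalues of $\hat\Sigma^{-1}\Sigma_0$, the KL divergence equals $\frac12\sum_j(\lambda_j-1-\log\lambda_j)\le\frac12\operatorname{err}(\hat\Sigma)^2$. ∎

### 5.2 Entropy of the Cayley Transform

We use Warren's theorem [16]: if $m\ge k$, then $m$ real polynomials of degree at most $d$ in $k$ variables realize at most $(4edm/k)^k$ sign vectors in $\{\pm1\}^m$.

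**Lemma 5.1.** *Let $F=P/Q$ map $\mathbb R^k$ to a Euclidean space, where $P$ and $Q>0$ are polynomial of degree at most $d$, with $d\ge1$. For $0<\eta\le r$,*
$$N\big(F(\mathbb R^k)\cap\{\|z\|\le r\},\eta\big)\le(Cdr/\eta)^{2k}.$$

*Proof.* Let $z_1,\dots,z_J$ be $\eta$-separated points of this set. Draw a standard Gaussian vector $g$ and an independent $s$ uniform on $[-4r,4r]$.

Fix $i\ne j$. With probability at least $0.6-2/16\ge0.4$, the numbers $\langle g,z_i\rangle$ and $\langle g,z_j\rangle$ lie in $[-4r,4r]$ and differ by at least $\eta/2$. So $s$ separates them with probability at least $\eta/(40r)$.

By a union bound, some $m=\lceil(80r/\eta)\log J\rceil+k$ pairs $(g_l,s_l)$ separate all the points, without ties. The polynomials $\langle g_l,P\rangle-s_lQ$ then realize $J$ distinct sign vectors. For $y=J^{1/k}$, Warren's theorem gives
$$y\le4ed\big((80r/\eta)\log y+2\big)\le C(dr/\eta)\sqrt y.$$
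This proves the claim. ∎

For $M\succ0$ define $T(M):=(I-M)(I+M)^{-1}$.

**Proposition 5.2.** *Let $\mathcal M$ be a set of positive definite $p\times p$ matrices in an affine space of dimension at most $D$. Put $\mathcal T_r:=\{T(M):M\in\mathcal M,\ \|T(M)\|_F\le r\}$. For $0<\eta\le r$,*
$$\log N(\mathcal T_r,\eta)\lesssim D\log\frac{(2+r)r}{\eta},\tag{5.1}$$
$$\log N(\mathcal T_r,\eta)\lesssim(D+pr^2)\log\frac{2r}{\eta}.\tag{5.2}$$

*Proof.* Parametrize the affine space by an affine map $M(\theta)$, $\theta\in\mathbb R^D$. Let $\theta_1,\dots,\theta_J$ give $\eta$-separated points of $\mathcal T_r$.

Call an eigenvalue $\mu$ of $M(\theta_i)$ *large* if $\mu>2$. Its transform $\tau=(1-\mu)/(1+\mu)$ is then below $-1/3$. So there are at most $m:=\lfloor9r^2\rfloor$ large eigenvalues. Put $l:=\lceil\log_2(16r/\eta)\rceil$.

For each bound we construct one map $F$ whose image comes within $\eta/4$ of all $J$ points. Lemma 5.1 then applies with separation $\eta/2$ and radius $2r$.

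*Proof of (5.1).* Write $A=I+M(\theta)$, $B=I-M(\theta)$ and $k=m+l$. At $\theta=\theta_i$ consider
$$q(x):=(1-x/2)^l\prod_{\mu\text{ large}}\Big(1-\frac{x}{1+\mu}\Big).$$
This polynomial has degree at most $k$, satisfies $q(0)=1$, and vanishes at $1+\mu$ for every large $\mu$. For the other eigenvalues, $|q(1+\mu)|\le2^{-l}$ and $|1-\mu|\le3|\tau|$. Hence
$$\|q(A)B\|_F\le3r2^{-l}<\eta/4.\tag{5.3}$$

For $\delta>0$ and arbitrary $\theta$, let $a(\theta)\in\mathbb R^k$ minimize
$$\Big\|B-\sum_{j=1}^ka_jA^jB\Big\|_F^2+\delta\|a\|_2^2,$$
and set $F(\theta):=\sum_ja_j(\theta)A^{j-1}B$. By (5.3), a sufficiently small $\delta$ gives $\|B-AF\|_F\le\eta/4$ at each of the finitely many $\theta_i$. At these points $A\succeq I$ and $T=A^{-1}B$, so $\|T-F\|_F\le\eta/4$.

The normal equations for $a(\theta)$ form a positive definite $k\times k$ system. Its entries are polynomials in $\theta$ of degree at most $2k+2$. By Cramer's rule, $F$ is rational of degree at most $5k^2$, with a positive denominator. Lemma 5.1 gives $J\le(Ck^2r/\eta)^{2D}$, which implies (5.1).

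*Proof of (5.2).* For $U\in\mathbb R^{p\times m}$ and $z\in\mathbb R^m$, put $\Pi=I-UU^\top$ and
$$F(\theta,U,z):=\sum_{j=1}^l\Big(-\tfrac12\Pi(M(\theta)-I)\Pi\Big)^j+U\operatorname{diag}(z)U^\top.$$
This is a polynomial map of degree at most $5l$ in $D+m(p+1)$ variables.

At $\theta_i$, let $U$ contain orthonormal eigenvectors of the large eigenvalues, padded with zero columns, and let $z$ contain their transforms. Then $F$ equals $T$ on these eigenvectors. For every other eigenvalue, $y=(1-\mu)/2$ satisfies $|y|\le1/2$ and $\sum_{j=1}^ly^j=\tau(1-y^l)$. Thus $\|T-F\|_F\le2^{-l}r\le\eta/4$, and Lemma 5.1 gives (5.2). ∎

### 5.3 Proof of Theorem 2.1

Replace every $\Sigma$ by $M=\Sigma_0^{-1/2}\Sigma\Sigma_0^{-1/2}$, and $S$ by $W=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}$. This changes $\ell$ by a constant. We may therefore assume $\Sigma_0=I$, so that $\operatorname{err}(M)=\|\Lambda-I\|_F$ for $\Lambda:=M^{-1}$.

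Put $\Gamma:=\mathbb EW$ and $Z:=W-\Gamma$. Then $\|\Gamma-I\|_F\le\nu\le0.1$. We distinguish two cases.

- *Case I:* $n\ge C_0(D+t)$.
- *Case II:* otherwise. Then $n\ge C_0(p+t)$, so the event $\mathcal E=\{\|Z\|_{\rm op}\le0.1\}$ fails with probability at most $e^{-t}/8$ [15, Thm. 4.6.1].

The constant $C_0$ is chosen last.

**Step 1: Chaining.** For fixed symmetric $A$ and $u\ge1$, Bernstein's inequality [15, Thm. 2.8.2] gives, with probability at least $1-2e^{-u}$,
$$|\langle Z,A\rangle|\lesssim\|A\|_F\sqrt{u/n}+\|A\|_{\rm op}\,u/n.\tag{5.4}$$
In Case I we use the consequence $|\langle Z,A\rangle|\lesssim\|A\|_F\,\zeta(u)$, where $\zeta(u):=\sqrt{u/n}+u/n$.

In Case II the same bound holds on $\mathcal E$ with $\zeta(u):=\sqrt{u/n}$. To see this, split off the $\lfloor u/n\rfloor$ eigenvalues of $A$ of largest modulus. That part has nuclear norm at most $\sqrt{u/n}\|A\|_F$ and is controlled by $\mathcal E$. The rest has operator norm at most $\sqrt{n/u}\|A\|_F$ and is controlled by (5.4). All failure events in Case II are understood to be intersected with $\mathcal E$.

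**Lemma 5.3.** *Let $u\ge1$, and suppose $\log N(\mathcal A,2^{-j}\eta)\le(j+1)u$ for all $j\ge0$. Let $\pi$ map $\mathcal A$ to a nearest point of an $\eta$-net in $\mathcal A$ of size at most $e^u$. If $\varphi$ is an $L$-Lipschitz map from $\mathcal A$ to the symmetric matrices, then except with probability $e^{-u}$,*
$$\sup_{A\in\mathcal A}|\langle Z,\varphi(A)-\varphi(\pi A)\rangle|\lesssim L\eta\,\zeta(u).$$

*Proof.* Let $\pi_0=\pi$, and for $j\ge1$ let $\pi_j$ map to a nearest point of a maximal $2^{-j}\eta$-separated set. There are at most $e^{(2j+1)u}$ increments $\varphi(\pi_jA)-\varphi(\pi_{j-1}A)$, each of norm at most $3L2^{-j}\eta$. Apply the preceding tail bound to each at level $(3j+3)u$. The failure probabilities sum to at most $e^{-u}$. The bounds sum to $O(L\eta\zeta(u))$. ∎

A scalar $L$-Lipschitz function $f$ is also $L$-Lipschitz on symmetric matrices. Indeed, for eigenpairs $(\alpha_i,u_i)$ of $A$ and $(\beta_j,v_j)$ of $B$,
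$$\|f(A)-f(B)\|_F^2=\sum_{i,j}(f(\alpha_i)-f(\beta_j))^2\langle u_i,v_j\rangle^2.$$

**Step 2: Splitting the radial derivative.** Since $\nabla\ell(M)=\Lambda-\Lambda W\Lambda$,
$$G(M):=\langle\nabla\ell(M),M-I\rangle=\langle W,\Lambda^2-\Lambda\rangle-\operatorname{tr}(\Lambda-I).$$
Define
$$\bar\Lambda=\min\{\Lambda,2\},\qquad E=(\Lambda-2I)_+,\qquad b=\|\bar\Lambda-I\|_F,\qquad h=\operatorname{tr}E.$$
Then $G=G_1+G_2$, where
$$G_1=b^2+\langle W-I,\bar\Lambda^2-\bar\Lambda\rangle,\qquad G_2=\langle W,E^2+3E\rangle-h.$$

An eigenvalue $\lambda$ of $\Lambda$ corresponds to the eigenvalue $\tau=(\lambda-1)/(\lambda+1)$ of $T=T(M)$, and $d\lambda/d\tau=(1+\lambda)^2/2$. It follows that
$$\|T\|_F\le b,\qquad\operatorname{rank}E\le9\|T\|_F^2,\qquad\operatorname{err}(M)\le b+\|E\|_F\le b+h.\tag{5.5}$$
Moreover, $\bar\Lambda^2-\bar\Lambda=\varphi(T)$ for a $14$-Lipschitz scalar function with $\varphi(0)=0$.

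**Step 3: The bounded part.** Choose a small constant $\alpha$, then a large constant $C_2$, and put $r_0=C_2\sqrt{(D+t)/n}$. In Case I we may assume $r_0\le1$. For $r=2^ir_0$, $i\ge0$, set
$$u_r=\alpha n\min\{r^2,r\}\quad\text{(Case I)},\qquad u_r=\alpha nr^2\quad\text{(Case II)}.$$
For large $C_2$ and $C_0$ we have $u_r\ge4t2^i$. We also have $u_r\ge CD\log(2+r)$ in Case I and $u_r\ge C(D+pr^2)$ in Case II.

By (5.1) or (5.2), respectively, Lemma 5.3 applies to $\mathcal T_r$ with $\eta=r$ and the net $\{0\}$. Since $\zeta(u_r)\le2\sqrt\alpha\,r$, it gives
$$\sup_{T\in\mathcal T_r}|\langle Z,\varphi(T)\rangle|\le r^2/32.$$
This holds for all $i$ except with probability $e^{-t}/8$. On that event, every $M\in\mathcal K_+$ satisfies $|\langle Z,\varphi(T)\rangle|\le\|T\|_F^2/8+r_0^2$. In addition,
$$|\langle\Gamma-I,\varphi(T)\rangle|\le14\nu\|T\|_F\le\|T\|_F^2/8+392\nu^2.$$
With $C_3=C_2^2+392$, we obtain from (5.5)
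$$G_1\ge\tfrac34b^2-C_3\varepsilon^2\qquad\text{for all }M\in\mathcal K_+.\tag{5.6}$$

**Step 4: The unbounded part at one point.** We claim that for fixed $M$ with $h>0$,
$$\mathbb P(G_2<h)\le(2+h)^{-c_1n},\tag{5.7}$$
where $c_1\le1$ is a positive numerical constant. Let $e_1\le h$ be the largest eigenvalue of $E$, with unit eigenvector $v$. The event in (5.7) implies both $\langle W,3E\rangle<2h$ and $e_1^2\,v^\top Wv<2h$.

The matrix $B=3\Gamma^{1/2}E\Gamma^{1/2}$ has $\operatorname{tr}B\ge2.7h$ and $\|B\|_F^2\le11e_1h$. The lower-tail bound of [9, Lem. 1] reads
$$\mathbb P\big(\langle W,3E\rangle\le\operatorname{tr}B-s\big)\le\exp\big(-ns^2/(4\|B\|_F^2)\big).$$
Taking $s=0.7h$ bounds our probability by $\exp(-nh/(90e_1))$. This proves (5.7) if $h\le7^4$ or $e_1\le h^{3/4}$.

In the remaining case, use that $v^\top Wv$ stochastically dominates $0.9\chi_n^2/n$, and that $\mathbb P(\chi_n^2\le xn)\le(ex)^{n/2}$. The probability is then at most $(7h^{-1/2})^{n/2}\le h^{-n/8}$.

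**Step 5: The unbounded part, uniformly.** In Case I we show that, except with probability $e^{-t}/8$,
$$G_2\ge h/2\qquad\text{for all }M\in\mathcal K_+\text{ with }h>\|T\|_F^2/4.\tag{5.8}$$
Such an $M$ has $E\neq0$, hence $\|T\|_F>1/3$ and $h>1/36$. It therefore lies in one of the shells
$$\mathcal S_R=\{T(M):M\in\mathcal K_+,\ R\le h\le2R,\ \|T\|_F^2\le8R\},\qquad R=2^i,\quad i\ge-6.$$

Fix $R$ and put $\rho=2+R$. On $\mathcal S_R$, all eigenvalues of $\Lambda$ are at most $2\rho$. As functions of $T$, the matrices $E$ and $E^2+3E$ are therefore $O(\rho^3)$-Lipschitz. They have rank at most $72R$ by (5.5). Comparing nuclear and Frobenius norms shows that $h$ and $\langle\Gamma,E^2+3E\rangle$ are $O(\rho^4)$-Lipschitz.

Set $\eta=\beta\rho^{-4}$ for a small constant $\beta$, and $u=\frac12c_1n\log\rho$. By (5.1), for large $C_0$,
$$\log N(\mathcal S_R,2^{-j}\eta)\le C(j+1)D\log(\rho/\beta)\le(j+1)u.$$
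In particular, there is an $\eta$-net of size at most $e^u$. By (5.7), all its points satisfy $G_2\ge h$, except with probability $e^u\rho^{-c_1n}=e^{-u}$.

Now apply Lemma 5.3 to $T\mapsto E^2+3E$. Except with probability $e^{-u}$, passing from any point of the shell to its nearest net point changes each of $G_2$ and $h$ by at most
$$C\rho^3\eta\,\zeta(u)+C\rho^4\eta\le C\beta\le2^{-9}\le R/8.$$
Thus $G_2\ge h-R/4\ge h/2$ on the shell. The total failure probability is at most $\sum_{i\ge-6}2(2+2^i)^{-c_1n/2}\le e^{-t}/8$. This proves (5.8).

**Step 6: Parts (a) and (b).** Put $C_1=\max\{64,\sqrt{32C_3}\}$. Take $C_0$ large enough that $C_1\varepsilon\le1/20$ in Case I.

Consider Case I. If $h\le\|T\|_F^2/4$, then $G_2\ge-h\ge h-b^2/2$. Together with (5.5), (5.6) and (5.8), this gives for every $M$
$$G\ge\tfrac14b^2+\tfrac12h-C_3\varepsilon^2\ge\tfrac1{16}\min\{\operatorname{err}^2,\operatorname{err}\}-C_3\varepsilon^2.$$
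In Case II we have $W\succeq0.8I$ on $\mathcal E$. Hence $G_2\ge\|E\|_F^2/2$ and $G\ge\operatorname{err}^2/4-C_3\varepsilon^2$. Part (a) follows in both cases.

A stationary point has $G\le0$, which gives the error bound in (b). It remains to show that the minimum is attained.

In Case II, $W\succ0$, so the sublevel sets of $\ell$ in $\mathcal K_+$ are compact. In Case I, the set $\{M\in\mathcal K_+:\operatorname{err}(M)\le C_1\varepsilon\}$ is compact. Along a segment $M_s=I+s(M-I)$ the error is nondecreasing, and
$$\frac{d}{ds}\ell(M_s)=\frac{G(M_s)}s.\tag{5.9}$$
By (a), $\ell$ increases once the segment leaves this compact set. The minimum over that set is therefore global.

**Step 7: Part (c).** All stationary points lie in the convex set $\mathcal C=\{M\in\mathcal K:\|M-I\|_F\le0.1\}$. For $M\in\mathcal C$ and $\Delta$ parallel to the affine hull of $\mathcal K$,
$$\nabla^2\ell(M)[\Delta,\Delta]=2\langle W,H\rangle-\operatorname{tr}(\Lambda\Delta\Lambda\Delta),\qquad H:=\Lambda\Delta\Lambda\Delta\Lambda\succeq0.$$
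Since $\Gamma\succeq0.9I$ and $\Lambda\succeq\frac{10}{11}I$,
$$2\langle\Gamma,H\rangle-\operatorname{tr}(\Lambda\Delta\Lambda\Delta)\ge\tfrac7{11}\big(\tfrac{10}{11}\big)^2\|\Delta\|_F^2\ge\tfrac12\|\Delta\|_F^2.$$

For $\|\Delta\|_F\le1$, the matrices $H$ have norm at most $2$ and include $0$. They form an $O(1)$-Lipschitz image of a subset of a ball of radius $2$ in $\mathbb R^{2D}$. Lemma 5.3, with the net $\{0\}$ and $u$ a small multiple of $n$, gives $\sup|\langle Z,H\rangle|\le1/8$ except with probability $e^{-t}/8$.

So $\ell$ is strictly convex on $\mathcal C$ and has at most one stationary point there. The failure probabilities of all steps sum to less than $e^{-t}/2$. ∎

### 5.4 Proof of Theorem 3.1

We work on the event of Subsection 5.3. We also assume $\operatorname{tr}W\le2p$, which by (5.4) fails with probability at most $e^{-t}/2$.

*Accuracy.* Put $\tilde S=\Sigma^{-1/2}S\Sigma^{-1/2}$ and $V=\Sigma^{-1/2}(\Sigma^+-\Sigma)\Sigma^{-1/2}$. Then $\omega=\langle\tilde S-I,V\rangle$, and $V$ is the projection of $\tilde S-I$ onto $\Sigma^{-1/2}(\mathcal K-\Sigma)\Sigma^{-1/2}$. The projection inequality at the points corresponding to $\Sigma$ and $\Sigma_0$ gives
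$$\|V\|_F^2\le\omega,\qquad G\le\omega+\sqrt\omega\operatorname{err}(\Sigma).$$
Suppose the algorithm stops with $\operatorname{err}(\Sigma)\ge C_1\varepsilon$. Then $G\le2\operatorname{err}(\Sigma)/\sqrt n$. Part (a) gives $\min\{\operatorname{err}(\Sigma),1\}\le64/\sqrt n$, which is impossible for $C_1\ge64$ and large $C_0$.

*Descent.* Since $\|V\|_F\le\|\tilde S-I\|_F\le\sigma+p$, we have $\gamma\|V\|_{\rm op}\le1/4$. The next iterate thus lies in $\mathcal K_+$. The objective changes by
$$\log\det(I+\gamma V)+\langle\tilde S,(I+\gamma V)^{-1}-I\rangle\le-\gamma\omega+2\gamma^2\sigma\|V\|_F^2\le-\gamma\omega/2.$$

*Bounding $\sigma$.* Let $M$ be an iterate in the coordinates of Subsection 5.3. Put $\lambda(s)=\lambda_{\max}(M_s^{-1})$ and $b_0=2+C_1\varepsilon\lesssim\sqrt p$.

Whenever $\lambda(s)\ge b_0$, part (a) and (5.9) give $\frac d{ds}\ell(M_s)\ge\lambda(s)/64$. Also $\frac d{ds}\log\lambda(s)\le\lambda(s)$. Since $\ell(M)-\min\ell\le g_0$, integration yields $\log\lambda(1)\le\log b_0+64g_0$. Therefore
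$$\sigma=\ell(M)+\log\det\Lambda\le\operatorname{tr}W+g_0+p\log\lambda(1)\lesssim p(g_0+\log2p).$$
Each move decreases $\ell$ by at least $1/(8n(\sigma+p))$, which gives the stated count.

If $I\preceq M^{(0)}\preceq\kappa I$, then $\ell(M^{(0)})\le p\log\kappa+2p$. At a minimizer, $\ell\ge-\operatorname{tr}(\Lambda-I)\ge-C_1\varepsilon\sqrt p\ge-Cp$. Hence $g_0\lesssim p\log2\kappa$.

*Convergence.* The upper bounds on $\lambda(1)$ and on $\log\det M\le\ell(M)$ confine the iterates to a compact subset of $\mathcal K_+$. Without stopping, $\omega\to0$. The function $\omega$ is continuous and vanishes only at stationary points, so (c) gives convergence. ∎

### 5.5 Proof of Proposition 2.2

**(i)** Let $q=\min\{D,p-1\}$, so that $q\ge20n$ for small $c$. For $z\in\mathbb R^q$ put
$$\Sigma(z)=\begin{pmatrix}1&z^\top\\z&I_q\end{pmatrix}\oplus I_{p-q-1}.$$
Let $y\in\mathbb R^n$ hold the first coordinates of the samples, and $X\in\mathbb R^{n\times q}$ the next $q$. For $\|z\|<1$, up to an additive constant,
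$$\ell(\Sigma(z))=\log(1-\|z\|^2)+\frac{\|y-Xz\|^2}{n(1-\|z\|^2)}.$$

The minimum-norm solution of $Xz=y$ has expected squared norm $n/(q-n-1)\le1/18$. With probability at least $0.9$, this squared norm is at most $3/4$. Adding a vector from $\ker X$ then gives a solution with $\|z\|^2=1-\delta$, for any $0<\delta\le1/4$. So $\ell$ is unbounded below on the affine model.

On the convex model $\{\Sigma(z):\|z\|^2\le1-\delta\}$, the minimum equals $\log\delta$, and every minimizer has $\|z\|^2=1-\delta$. Its smallest eigenvalue is $1-\|z\|\le\delta$, so its error is at least $1/\delta-1$.

**(ii)** Let $q=\lceil C\sqrt n\rceil$. For a large $a>0$, consider
$$\mathcal K=\{(1+as)\oplus(I_q+B)\oplus I_{p-q-1}:\ B=B^\top,\ \|B\|_F\le s\le1/4\}.$$
For small $c$, the condition $n\le cD$ ensures $q+1\le p$ and $\dim\mathcal K\le D$.

Let $w$ and $W$ be the first two diagonal blocks of $S$, and put $\rho=\|W-I_q\|_F$. Then $\mathbb E\rho^2=q(q+1)/n$. A nonzero polynomial $f\ge0$ of degree at most four in Gaussian variables satisfies $\mathbb P(f\le\delta\,\mathbb Ef)\lesssim\delta^{1/4}$ [4]. Hence $\rho\ge32$ with probability at least $0.95$, if $C$ is large.

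Up to an additive constant, the minimum of $\ell$ at fixed $s$ is
$$f(s)=\log(1+as)+\frac w{1+as}+g(s),$$
where $g(s)$ is the minimum of $\log\det(I+B)+\langle W,(I+B)^{-1}-I\rangle$ over $\|B\|_F\le s$. This last expression differs from $-\langle W-I,B\rangle$ by a number in $[-\|B\|_F^2,\,2(1+\rho)\|B\|_F^2]$. Thus
$$-s\rho-s^2\le g(s)\le-s\rho+2(1+\rho)s^2.$$
For $\rho\ge32$, it follows that $f(1/16)-f(1/4)\ge\rho/16-1/4-\log4>0$. Moreover,
$$f(1/16)-f(0)\ge\log(1+a/16)-w-\rho/16-1,$$
which is positive with probability at least $0.95$ for large $a$.

The minimizers over the compact parts $\{s\le1/16\}$ and $\{s\ge1/16\}$ then both avoid $s=1/16$. They are two distinct local minimizers on $\mathcal K$.

**(iii)** By equivariance, assume $I\in\mathcal K$. Let $Y$ be a standard Gaussian element of $\mathcal K$. It is a conditional expectation of a standard Gaussian symmetric matrix, so $\mathbb E\|Y\|_{\rm op}\lesssim\sqrt p$. Also $\mathbb E\|Y\|_F^2=D$. The set
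$$\mathcal G=\{Y\in\mathcal K:\|Y\|_F\le2\sqrt D,\ \|Y\|_{\rm op}\le C\sqrt{\min\{D,p\}}\}$$
therefore has Gaussian measure at least $1/2$.

A ball of radius $\sqrt D/100$ has measure at most $(\sqrt e/100)^D$. Hence $\mathcal G$ contains at least $e^{3D}$ points $Y_j$ that are $\sqrt D/100$-separated.

The matrices $\Sigma_j=I+Y_j/(2\sqrt n)$ have spectra in $[1/2,3/2]$. Their inverses are $c\sqrt{D/n}$-separated. Their $n$-sample laws have KL divergence at most $D/2$ from the standard Gaussian law. By Fano's inequality [10], no procedure identifies a uniformly chosen $j$ with probability above $1/2$.

Finally, when $\Sigma_0=\Sigma_j$, every estimate satisfies $\operatorname{err}(\hat\Sigma)\ge\frac12\|\hat\Sigma^{-1}-\Sigma_j^{-1}\|_F$. An error below a small multiple of $\sqrt{D/n}$ would therefore identify $j$. ∎

## References

[1] T. W. Anderson. Asymptotically efficient estimation of covariance matrices with linear structure. *Ann. Statist.* 1, 1973.

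[2] O. Axelsson and G. Lindskog. On the rate of convergence of the preconditioned conjugate gradient method. *Numer. Math.* 48, 1986.

[3] D. Busbib and A. Wiesel. Estimation of Toeplitz covariance matrices using overparameterized gradient descent. Preprint, 2025.

[4] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8, 2001.

[5] S. Chaudhuri, M. Drton and T. Richardson. Estimation of a covariance matrix with zeros. *Biometrika* 94, 2007.

[6] R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.* 6, 1978.

[7] C. Franks, R. Oliveira, A. Ramachandran and M. Walter. Near optimal sample complexity for matrix and tensor normal models via geodesic convexity. Preprint, 2021.

[8] P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.* 18, 1995.

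[9] B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28, 2000.

[10] T. Cover and J. Thomas. *Elements of Information Theory*. Wiley, 2006.

[11] S. Mei, Y. Bai and A. Montanari. The landscape of empirical risk for nonconvex losses. *Ann. Statist.* 46, 2018.

[12] S. Mendelson. Learning without concentration. *J. ACM* 62, 2015.

[13] C. Rasmussen and C. Williams. *Gaussian Processes for Machine Learning*. MIT Press, 2006.

[14] B. Sturmfels, S. Timme and P. Zwiernik. Estimating linear covariance models with numerical nonlinear algebra. *Algebr. Stat.* 11, 2020.

[15] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.* 133, 1968.

[17] D. Wipf and B. Rao. An empirical Bayesian strategy for solving the simultaneous sparse approximation problem. *IEEE Trans. Signal Process.* 55, 2007.

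[18] Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: improved bounds and applications. Preprint, 2023.

[19] P. Zwiernik, C. Uhler and D. Richards. Maximum likelihood estimation for linear Gaussian covariance models. *J. R. Stat. Soc. Ser. B* 79, 2017.
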